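# On the game $p$-Laplacian with $p$ close to one: monotone accuracy and a sharp label threshold on stochastic block models

Claude

*Autonomous unpublished manuscript*

For $1<p<2$, the game $p$-Laplacian on graphs of Elmoataz, Desquesnes and Toutain combines the mean and the median of neighbouring values. They observed that its classification rate improves as $p$ decreases to $1$. We ask whether this can be proved, and how far the improvement goes.

We work on the unweighted symmetric two-class stochastic block model, with a fixed ratio of edge probabilities and mean degree between $(1+\varepsilon)\log n$ and $o(n)$. A vertex has on average a fixed number $\lambda$ of labelled neighbours, and the solution is thresholded at its average over the unlabelled vertices. For all but countably many $\lambda$, we find the limit of the solution and prove that the asymptotic error never increases when $p$ decreases in $(1,2]$. We then find an explicit critical value $\lambda_c$. Below it, every $p\in(1,2]$ and every threshold misclassify a positive fraction of the vertices. Above it, the error vanishes if and only if $p\to1$. If moreover $p\le 1+(\log n)^{-2}$, the error attains the minimax exponent of the block model, and recovery is exact down to the information-theoretic threshold.

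**Key words:** Game $p$-Laplacian, median filter, semi-supervised learning, stochastic block model, exact recovery

## 1 Introduction

### 1.1 Introduction and motivations

The game $p$-Laplacian originates in the Tug-of-War games with noise of Peres and Sheffield [15]. Elmoataz, Desquesnes and Toutain [7] carried it to graphs for all $1\le p\le\infty$. For $p>2$ their operator combines a mean and a midrange. For $p<2$ it combines a mean and a median, as do certain statistical characterizations of $p$-harmonic functions [10]. In their experiments on hand-written digits, the classification rate improves as $p$ approaches $1$ [7, Section 4.2.2].

The later learning theory for this operator concerns the range $p\ge2$. Continuum limits with few labels are studied in [4, 8]. The closest work to ours is that of Calder and Drenska [6], who prove consistency results on stochastic block models for the mean–midrange operator. Block models have also been used to study label spreading [2], a constrained spectral method [3] and total variation minimization [11]. We know of no classification guarantee for the mean–median operator.

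The observation of [7] is surprising when labels are scarce. A median ignores a minority of outlying values, so at $p=1$ every constant is then a solution on the unlabelled vertices. Letting $p\to1$ removes the only term that forces the solution to respond to the labels.

In this paper, we study this limit on the symmetric two-class block model. The graph has $n$ vertices and mean degree $d$, where $\liminf d/\log n>1$ and $d=o(n)$. On average, a fixed fraction $(1+\theta)/2$ of the neighbours of a vertex lie in its own class, and a fixed number $\lambda$ of them are labelled. The label rate $\lambda/d$ therefore tends to zero. Let $Y$ be the number of labelled neighbours of a vertex in its own class minus the number in the other class. Asymptotically, $Y$ is a difference of two Poisson variables. We prove three results.

- For fixed $p\in(1,2]$ and all but countably many $\lambda$, a typical vertex is classified by the vote of its labelled neighbours, plus $x_p$ additional votes for its true class. The number $x_p$ solves an explicit scalar equation and is non-increasing in $p$ (Theorem 1).
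- Define $\lambda_c$ by $\mathbb P(Y\ge1)=1/(1+\theta)$. For $\lambda\ne\lambda_c$, a sequence $p_n\in(1,2]$ gives a vanishing error if and only if $\lambda>\lambda_c$ and $p_n\to1$ (Theorem 2). The condition $\lambda>\lambda_c$ says that most neighbours of a typical vertex both share its class and receive a correct vote from the labels.
- For $\lambda>\lambda_c$ and $1<p\le1+(\log n)^{-2}$, the error is at most $e^{-(J-o(1))d}$ with high probability, where $J=1-\sqrt{1-\theta^2}$ (Theorem 3).

The constant $J$ is the minimax exponent of the block model [17]. The threshold for exact recovery is $Jd\sim\log n$ [1, 13], and revealing a vanishing fraction of the labels does not move it [16]. Algorithms designed for the model reach these limits without labels, for instance by refining a first partition with majority votes [9, 13]. Here they are reached by one Dirichlet problem that contains no parameter of the model.

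We threshold the solution at its average, whereas [7] thresholds it at zero. Corrections of this kind are customary when there are few labels [5, 18]. Our positive results use this centring, and our negative results hold for every threshold.

### 1.2 Game $p$-Laplacian

Let $G=(V,E,w)$ be a finite connected graph with unit weights. Write $\mathrm{NLMean}(f)(u)$ and $\mathrm{NLMedian}(f)(u)$ for the mean and the median of $(f(v))_{v\sim u}$. When the degree is even, the median is the average of the two middle values. For $1\le p\le2$, the operator of [7] is

$$\Delta^N_{w,p}f=\alpha\,\mathrm{NLMean}(f)+(1-\alpha)\,\mathrm{NLMedian}(f)-f,\qquad \alpha=\frac{2(p-1)}p .$$

Let $\sigma:V\to\{-1,1\}$ give the classes, let $A$ be the set of unlabelled vertices, and let $\partial A=V\setminus A\neq\emptyset$. For $1<p\le2$, the problem

$$\begin{cases}\Delta^N_{w,p}f(u)=0,&u\in A,\\ f(u)=\sigma(u),&u\in\partial A\end{cases}\tag{1.1}$$

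has a unique solution $f_p$, and $|f_p|\le1$ [7, Theorem 1 and its proof].

### 1.3 Paper organization

Section 2 describes the model and proves estimates that are uniform in $p$. Section 3 treats a fixed $p$. Section 4 treats the limit $p\to1$ and its relation to the $1$-Laplacian. Section 5 concludes.

## 2 Partial difference equations on two-class random graphs

### 2.1 Notations

Fix $\theta\in(0,1)$ and $\lambda>0$, and put $q=(1+\theta)/2$. Throughout, $|V|=n\to\infty$, and $d=d_n$ satisfies $\liminf d/\log n>1$ and $d=o(n)$. Each class has $(1+o(1))n/2$ vertices, of which $(1+o(1))\lambda n/(2d)$ are labelled. Given the classes and the labelled set, the edges $uv$ are present independently with probabilities

$$\big(1+\theta\sigma(u)\sigma(v)\big)\,d/n .$$

An event holds *with high probability* (w.h.p.) if its probability tends to $1$.

Let $A_\pm=\{u\in A:\sigma(u)=\pm1\}$. For $B\subset A$ and $h:A\to\mathbb R$, we write

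$$\nu(B)=\frac{|B|}{|A|},\qquad \langle h\rangle=\frac1{|A|}\sum_{u\in A}h(u),\qquad\|h\|=\langle h^2\rangle^{1/2},$$

and we call $\nu(B)$ the density of $B$. Level sets are always taken inside $A$. The classification errors are

$$\mathrm{err}(p,t)=\nu\{\sigma\cdot(f_p-t)\le0\},\qquad \mathrm{err}(p)=\mathrm{err}(p,\langle f_p\rangle).$$

For $u\in A$, let $N(u)$ be the number of labelled neighbours, $S(u)$ the sum of their labels, and $D(u)=\deg(u)/d$. We use the two operators

$$Wh(u)=\frac1d\sum_{v\sim u,\ v\in A}h(v),\qquad \overline Wh=\langle h\rangle+\theta\langle\sigma h\rangle\sigma .$$

Thus $D=W1+N/d$. For $h\ge0$ we have $(1-\theta)\langle h\rangle\le\overline Wh\le2\langle h\rangle$.

Finally, $X_1$ and $X_2$ are independent Poisson variables of means $q\lambda$ and $(1-q)\lambda$, and

$$Y=X_1-X_2,\qquad X=X_1+X_2,\qquad \ell_n=\log n/\log\log n .$$

### 2.2 Properties of the graph

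There are a constant $C_0$ and events $\mathcal E_n$ of probability tending to $1$ such that every sequence of graphs $G_n\in\mathcal E_n$ has the following properties.

**(G1)** The graph is connected. On $A$ we have $D\ge1/C_0$ and $N\le C_0\ell_n$.

**(G2)** For every $h$, $\|(W-\overline W)h\|\le C_0d^{-1/2}\|h\|$.

**(G3)** $\|N\|\le C_0$, and on each of $A_+$ and $A_-$ the empirical law of $(\sigma S,N)$ converges to the law of $(Y,X)$.

Connectivity is standard in this range of $d$. The two bounds in (G1) follow by a union bound from Chernoff's inequality and from $\mathbb P(N(u)\ge k)\le(2\lambda)^k/k!$.

For (G2), we use [12, Theorem 5.2]: if the edges are independent with probabilities at most $d'/n$, and $d'\ge\log n$, then w.h.p. the adjacency matrix is within $C\sqrt{d'}$ of its expectation in operator norm. We restrict this matrix to $A$ and note that $\mathbb EW-\overline W$ has norm $O(1/d)$.

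For (G3), the pairs $(S(u),N(u))$, $u\in A$, are independent and have bounded fourth moments. Poisson approximation, Chebyshev's inequality and a diagonal argument give the claim.

From now on we argue along an arbitrary sequence $G_n\in\mathcal E_n$ and an arbitrary sequence $p_n$ in the range under study, passing to subsequences when convenient. What is proved along all such sequences holds w.h.p., uniformly over that range of $p$.

A property holds *a.e.* on a set if the vertices of that set where it fails have density tending to $0$. We say that $h\to0$ *in measure* if $|h|\le\eta$ a.e. for each fixed $\eta>0$. By (G2) and (G3), $D\to1$ in measure. By (G1), $N(u)<\deg(u)/4$ for all $u\in A$ when $n$ is large.

### 2.3 Mean and median operators

The solution varies on the scale $1/d$ over $A$. We therefore set

$$c=\langle f_p\rangle,\qquad F=d\,(f_p-c),\qquad \mu=\theta\langle\sigma F\rangle,$$

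$$a=\mathrm{NLMean}(F),\qquad z=\mathrm{NLMedian}(F).$$

Then $\langle F\rangle=0$ and $\overline WF=\mu\sigma$. On $A$ we have

$$F=\alpha a+(1-\alpha)z,\tag{2.1}$$

and, for every real $M$,

$$D\,(a-M)=S-(c+M/d)N+W(F-M).\tag{2.2}$$

Exchanging the names of the classes changes the signs of $\sigma,S,c,F,a,z$. It preserves $\mu$ and (G1)–(G3). We refer to this as *symmetry*.

For $\tau=\pm1$, the value of $\overline W1_B$ on $A_\tau$ is

$$\phi_\tau(B)=(1+\theta)\,\nu(B\cap A_\tau)+(1-\theta)\,\nu(B\cap A_{-\tau})\le2\nu(B).$$

We call a sequence of sets $B\subset A$ a *majority for $\tau$* if $\liminf\phi_\tau(B)>1/2$.

**Lemma 1** *Let $M=M_n$ be real numbers.*

*(a) If $B$ is a majority for $\tau$ and $F\le M$ a.e. on $B$, then $z\le M$ a.e. on $A_\tau$. In particular, if $\nu\{F>M\}\le1/8$, then $z\le M$ a.e.*

*(b) For large $n$, $z-M\le4\,W\big((F-M)^+\big)/D$ everywhere on $A$.*

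*(c) If $\nu(B)\to0$, then $\|1_BWh\|=o(\|h\|)$ uniformly in $h$.*

**Proof** (a) Put $B'=B\cap\{F\le M\}$. The proportion of neighbours that lie in $B'$ is $W1_{B'}/D$. By (G2), it differs from $\overline W1_{B'}$ by a term that tends to $0$ in measure. It therefore exceeds $1/2$ a.e. on $A_\tau$.

(b) At least half of the neighbours $v$ of $u$ satisfy $F(v)\ge z(u)$. Hence at least $\deg(u)/4$ unlabelled neighbours do so.

(c) Since $|\overline Wh|\le2\|h\|$, we have $\|1_BWh\|\le(2\nu(B)^{1/2}+C_0d^{-1/2})\|h\|$. □

In the next two lemmas $\alpha$ may tend to $0$ arbitrarily fast. Their proofs apply the maximum principle at a quantile of $F$, where the factor $\alpha$ cancels.

**Lemma 2** *For any sequence $p_n\in(1,2]$, we have $\|F\|=O(1)$. Moreover, $|z|$ is bounded a.e. by a constant, and*

$$a-(S-cN+\mu\sigma)\to0\quad\text{in measure}.\tag{2.3}$$

**Proof** Suppose that $R=\|F\|\to\infty$ along a subsequence, and fix $\theta'\in(\theta,1)$. We have $|\mu|\le\theta R$, $\|WF-\mu\sigma\|=o(R)$ and $|S-cN|\le2N$. So (2.2) with $M=0$ gives $|a|\le\theta'R$ a.e.

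Let $M$ be the $\lceil|A|/8\rceil$-th largest value of $F$ on $A$. By Lemma 1(a), $z\le M$ a.e. The set $\{F\ge M\}$ has density at least $1/8$, so it contains a vertex at which $a\le\theta'R$ and $z\le M$. At that vertex, (2.1) gives

$$M\le\alpha\theta'R+(1-\alpha)M,$$

that is, $M\le\theta'R$. Using (2.1) again, we get $F\le\theta'R$ a.e.

Thus $e=(F-\theta'R)^+$ is supported on a set $B$ with $\nu(B)\to0$. By (2.1), (2.2) and Lemma 1(b),

$$e\le C_0(2N+4We)1_B .$$

Lemma 1(c) now gives $\|e\|=O(1)$. By symmetry, $\|(-F-\theta'R)^+\|=O(1)$. Therefore $R\le\theta'R+O(1)$, a contradiction.

The bound on $z$ follows from Chebyshev's inequality, Lemma 1(a) and symmetry. Finally, (2.3) follows from (2.2) and (G2). □

**Lemma 3** *Let $s\in\mathbb R$, $Z\subset A_\tau$ and $Z'\subset A_{-\tau}$, and suppose that $Z\cup Z'$ is a majority for $\tau$. If $a\le s$ a.e. on $Z$ and $F\le s$ a.e. on $Z'$, then $z\le s$ a.e. on $A_\tau$. The same holds with these three inequalities reversed.*

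**Proof** Choose $\rho>0$ with $\liminf\phi_\tau(Z\cup Z')>1/2+2\rho$. Since $\phi_\tau(Z')\le1-q+o(1)$, we have $\nu(Z)>\rho$ for large $n$. Let $M$ be the $\lceil\rho|A|\rceil$-th largest value of $F$ on $Z$, and put $M'=\max(M,s)$.

The set $(Z\cap\{F\le M\})\cup Z'$ is still a majority for $\tau$, so $z\le M'$ a.e. on $A_\tau$. Hence some vertex of $Z$ satisfies $F\ge M$, $a\le s$ and $z\le M'$. By (2.1), $M\le\alpha s+(1-\alpha)M'$. As $\alpha>0$, this forces $M'=s$. The reversed statement follows by symmetry. □

## 3 Game $p$-Laplacian for a fixed $p$

### 3.1 Statistical quantities of the limit

Put $\pi_j=\mathbb P(Y=j)$. For $j\ge0$, the classical formula for a difference of Poisson variables reads

$$\pi_{\pm j}=e^{-\lambda}\Big(\frac{1+\theta}{1-\theta}\Big)^{\pm j/2}I_j\big(\lambda\sqrt{1-\theta^2}\big).$$

The modified Bessel function $I_j(y)$ is strictly decreasing in $j\ge0$ for $y>0$. Hence, for $0\le\theta<1$,

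$$\pi_0>\pi_{-1}>\pi_{-2}>\cdots .\tag{3.1}$$

It follows that

$$\partial_\lambda\mathbb P(Y\ge1)=q\pi_0-(1-q)\pi_1=q(\pi_0-\pi_{-1})>0.$$

So $\mathbb P(Y\ge1)$ increases strictly from $0$ to $1$ with $\lambda$.

**Definition** The *critical value* $\lambda_c=\lambda_c(\theta)$ is the unique $\lambda$ with $q\,\mathbb P(Y\ge1)=1/2$. We also set

$$Q=\max\{i\in\mathbb Z: q\,\mathbb P(Y\ge i)>1/2\},\qquad x_2=\frac{\theta^2\lambda}{1-\theta}.$$

We call $\lambda$ *regular* if $x_2\notin\mathbb Z$ and

$$q\,\mathbb P(Y\ge i)+(1-q)\,\mathbb P(Y\le j)\ne\tfrac12\quad\text{for all }i\in\mathbb Z,\ j\in\mathbb Z\cup\{-\infty\}.\tag{3.2}$$

We have $Q\ge1$ exactly when $\lambda>\lambda_c$. The critical value can be small: $\lambda_c(0.6)\approx1.66$, and $\lambda_c\to\log2$ as $\theta\to1$.

Each left-hand side of (3.2) is analytic in $\lambda$ and tends to $0$, $q$, $1-q$ or $1$ as $\lambda\to0$. So all but countably many $\lambda$ are regular.

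For regular $\lambda$ and $x\in\mathbb R$, consider the variable that equals $Y$ with probability $q$ and $-Y-2x$ with probability $1-q$, the choice being independent of $Y$. By (3.2) it has a unique median $k(x)$, and each closed half-line ending at $k(x)$ has probability strictly greater than $1/2$. The function $k$ is non-increasing and $2$-Lipschitz, and it equals $Q$ for large $x$. Consequently, for $1<p\le2$, the equation

$$(1-\theta)\,x-\theta^2\lambda=\frac{2-p}{2(p-1)}\,k(x)\tag{3.3}$$

has a unique solution $x_p$. For $p=2$ it is the number $x_2$ defined above.

The sign of $k(x_2)$ decides whether the median helps or harms. The next lemma shows that it never harms.

**Lemma 4** *For every regular $\lambda$, $k(x_2)\ge0$.*

**Proof** It suffices to show that $q\,\mathbb P(Y\ge0)+(1-q)\,\mathbb P(Y\le-2x_2)>1/2$. The left-hand side equals

$$\tfrac12+\theta\big(\mathbb P(Y\ge0)-\tfrac12\big)-(1-q)\,\mathbb P(-2x_2<Y<0).$$

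By (3.1), the subtracted term is at most $2(1-q)x_2\pi_{-1}=\theta^2\lambda\pi_{-1}$. So it remains to prove

$$\mathbb P(Y\ge0)-\tfrac12>\theta\lambda\pi_{-1}.\tag{3.4}$$

We vary $\theta$ with $\lambda$ fixed. Differentiating the two Poisson laws gives $\partial_\theta\pi_j=\frac\lambda2(\pi_{j-1}-\pi_{j+1})$. By (3.1), $\pi_{-1}$ decreases with $\theta$, and

$$\partial_\theta\mathbb P(Y\ge0)=\tfrac\lambda2(\pi_{-1}+\pi_0)\ge\lambda\pi_{-1}.$$

At $\theta=0$ we have $\mathbb P(Y\ge0)>1/2$. Integrating from $0$ to $\theta$ gives (3.4). □

### 3.2 Study of the limit and of its dependence on $p$

**Theorem 1** *In the model of Section 2.1, let $\lambda$ be regular and fix $p\in(1,2]$. Then, in probability,*

$$\big\langle\,\big|\,d(f_p-\langle f_p\rangle)-\alpha(S+x_p\sigma)\big|\,\big\rangle\to0,\tag{3.5}$$

*and therefore*

$$\mathbb P(Y<-x_p)-o(1)\le\mathrm{err}(p)\le\mathbb P(Y\le-x_p)+o(1).\tag{3.6}$$

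*The function $p\mapsto x_p$ is constant or strictly decreasing, and it is strictly decreasing if $\lambda>\lambda_c$. For all fixed $1<p<p'\le2$, w.h.p.,*

$$\mathrm{err}(p)\le\mathrm{err}(p')+o(1).$$

**Proof of Theorem 1** First, we identify the limit. By symmetry and Lemma 2, we may assume that $c\ge0$ and $\mu\to\mu_0$. The function $m(x)=x+k(x)$ is $1$-Lipschitz, so there is a unique $x$ with

$$x=\mu_0+(1-\alpha)m(x).\tag{3.7}$$

Put $\Phi=\alpha(S+x\sigma)$ and

$$M=\inf\{s\ge0:\ z\le\alpha m(x)\sigma+s\ \text{ a.e.}\},$$

which is finite by Lemma 2. Fix $\eta>0$. Since $cN\ge0$, relations (2.1), (2.3) and (3.7) give

$$F\le\Phi+(1-\alpha)M+\eta\quad\text{a.e.}\tag{3.8}$$

The number $m(x)$ is the median of the mixture of $Y+x$ and $-Y-x$ with weights $q$ and $1-q$. By (G3) and regularity, the set $\{S+x\sigma\le\tau m(x)\}$ is therefore a majority for $\tau$, for both $\tau=\pm1$. Lemma 1(a) and (3.8) yield

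$$z\le\alpha m(x)\sigma+(1-\alpha)M+\eta\quad\text{a.e.}$$

Thus $M\le(1-\alpha)M+\eta$ for every $\eta>0$, and so $M=0$.

By (3.8), $(F-\Phi)^+\to0$ in measure. Since $\|F-\Phi\|$ is bounded, $\langle(F-\Phi)^+\rangle\to0$. Also $\langle F\rangle=0$, and $\langle\Phi\rangle\to0$ by (G3). It follows that $\langle|F-\Phi|\rangle\to0$. In particular, since $\mathbb EY=\theta\lambda$,

$$\mu_0=\theta\lim\langle\sigma\Phi\rangle=\alpha\theta(\theta\lambda+x).$$

Substituting this in (3.7) gives (3.3), so $x=x_p$. This proves (3.5), and (3.6) follows from (G3).

Next, we prove the monotonicity. If $k(x_2)=0$, then $x_p=x_2$ for every $p$. Otherwise $k(x_2)>0$ by Lemma 4. This is always the case for $\lambda>\lambda_c$, because then $k\ge Q\ge1$.

Suppose that $k(x_2)>0$. For each $\beta\ge0$, the function $(1-\theta)(x-x_2)-\beta k(x)$ is strictly increasing in $x$. For $\beta>0$ its zero lies above $x_2$, so $k$ is positive at the zero for every $\beta\ge0$. Increasing $\beta$ therefore moves the zero strictly to the right. Since $\beta=(2-p)/(2p-2)$ decreases with $p$, so does $x_p$.

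Finally, let $p<p'$. Either $x_p>x_{p'}$, or both equal $x_2\notin\mathbb Z$. In both cases $\mathbb P(Y\le-x_p)\le\mathbb P(Y<-x_{p'})$, and (3.6) completes the proof. □

**Remark 1** If $\lambda>\lambda_c$ is regular and $p$ is close enough to $1$, then (3.3) gives

$$x_p=\frac1{1-\theta}\Big(\theta^2\lambda+\frac{2-p}{2(p-1)}\,Q\Big).$$

The limiting error then decays faster than exponentially in $1/(p-1)$. If $\lambda<\lambda_c$ is regular, then $Q\le0$ and $x_p$ stays bounded.

## 4 Game $p$-Laplacian as $p$ tends to one

Theorem 1 lets $n\to\infty$ with $p$ fixed. We now allow $p$ to approach $1$ at any speed, and we assume regularity only where it is stated.

### 4.1 Study of the label threshold

**Theorem 2** *Consider the model of Section 2.1.*

*(a) Let $\lambda>\lambda_c$, and let $p_n\in(1,2]$ tend to $1$. Then $\nu\{\sigma F<\theta\}\to0$ in probability, and in particular $\mathrm{err}(p_n)\to0$. If $\lambda$ is regular, then, in probability,*

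$$\Big\langle\,\Big|\,d(f_{p_n}-\langle f_{p_n}\rangle)-\frac{Q}{1-\theta}\,\sigma\Big|\,\Big\rangle\to0.\tag{4.1}$$

*(b) For every $\lambda>0$ and $p_0\in(1,2]$, there is $\varepsilon_0>0$ such that w.h.p. $\mathrm{err}(p,t)\ge\varepsilon_0$ for all $p\in[p_0,2]$ and all $t\in\mathbb R$.*

*(c) If $\lambda<\lambda_c$, there is $\varepsilon_0>0$ such that w.h.p. $\mathrm{err}(p,t)\ge\varepsilon_0$ for all $p\in(1,2]$ and all $t\in\mathbb R$.*

**Proof of Theorem 2** *Part (a).* We may assume that $c\to c_0\ge0$ and $\mu\to\mu_0$. By (2.1),

$$(1-\alpha)(F-z)=\alpha(a-F),\tag{4.2}$$

so $F-z\to0$ in measure by Lemma 2. We also have $\langle F1_{A_\tau}\rangle=\tau\mu/(2\theta)$. Since $\|F\|$ is bounded, this gives the implication

$$F\le s+\eta\ \text{ a.e. on }A_\tau\text{ for all }\eta>0\quad\Longrightarrow\quad\tau\mu_0/\theta\le s.\tag{4.3}$$

Below, $\eta>0$ is arbitrary.

We begin with $A_-$. The set $Z=A_-\cap\{S\le-Q\}$ is a majority for $-1$, by the definition of $Q$. By (2.3), $a\le-Q-\mu_0+\eta$ a.e. on $Z$. Lemma 3 with $Z'=\emptyset$ gives

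$$F\le-Q-\mu_0+2\eta\quad\text{a.e. on }A_- .\tag{4.4}$$

By (4.3), $\mu_0/\theta\ge Q+\mu_0$. Hence $\mu_0\ge\theta Q/(1-\theta)>\theta$.

We turn to $A_+$. Suppose that $q\,\mathbb P(Y>c_0X)<1/2$. Then Lemma 3 applies with $Z=A_+\cap\{S\le c_0N\}$, $Z'=A_-$ and $s=\mu_0+\eta$. With (4.3), it gives $\mu_0/\theta\le\mu_0$, which is false. Since $\mathbb P(X=0)>0$, we conclude that

$$q\,\mathbb P(Y\ge c_0X)>q\,\mathbb P(Y>c_0X)\ge\tfrac12 .$$

Thus $A_+\cap\{S\ge c_0N\}$ is a majority for $+1$, and $a\ge\mu_0-\eta$ a.e. on it. The reversed form of Lemma 3 gives $F\ge\mu_0-2\eta$ a.e. on $A_+$. Together with (4.4), this shows that $\sigma F\ge\theta$ a.e.

If $\lambda$ is regular, then $q\,\mathbb P(Y>Q)<1/2$. Lemma 3 with $Z=A_+\cap\{S\le Q\}$ and $Z'=A_-$ gives $F\le Q+\mu_0+2\eta$ a.e. on $A_+$. So $(F-(Q+\mu_0)\sigma)^+\to0$ in measure. As in the proof of Theorem 1, $\langle F\rangle=0$ implies $\langle|F-(Q+\mu_0)\sigma|\rangle\to0$. Then $\mu_0=\theta(Q+\mu_0)$, which proves (4.1).

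*Part (b).* If (b) or (c) fails, there is a sequence of graphs in $\mathcal E_n$, exponents $p_n$ in the stated range and thresholds $t_n$ along which $\mathrm{err}(p_n,t_n)\to0$. With $T=d(t_n-c)$, we then have

$$F\ge T\ \text{ a.e. on }A_+,\qquad F\le T\ \text{ a.e. on }A_- .\tag{4.5}$$

In (b), $\alpha\ge\alpha_0>0$, and by symmetry we may assume that $c\ge0$. Lemma 2 gives $F\le\alpha S+C$ a.e. for a constant $C$. For every $K>0$, the set $A_+\cap\{S\le-K\}$ has positive limiting density, so $T\le C-\alpha_0K$ for large $n$. Hence $T\to-\infty$, and (4.5) contradicts $\|F\|=O(1)$.

*Part (c).* This time we use symmetry to assume that $t_n\ge0$. Choose $\rho>0$ with $q\,\mathbb P(Y\ge1)+2\rho<1/2$. The set $Z=A_+\cap\{S\le0\}$ then has limiting density greater than $2\rho$. Let $M$ be the $\lceil\rho|A|\rceil$-th largest value of $F$ on $Z$. By (4.5), $M\ge T$ for large $n$.

This has two consequences. First, $F\le M$ a.e. on $A_-$, so for both values of $\tau$,

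$$\limsup\phi_\tau(\{F>M\})\le q\,\mathbb P(Y\ge1)+2\rho<\tfrac12.$$

By Lemma 1(a), $z\le M$ a.e. Second, $c+M/d\ge t_n\ge0$. Writing $e=(F-M)^+$ and $h=(M-F)^+$, we obtain from (2.2)

$$D\,(a-M)\le S+We-Wh.\tag{4.6}$$

We claim that $\|e\|=O(\alpha)$. Choose a set $B$ with $\nu(B)\to0$ such that, outside $B$, we have $z\le M$, $D=1+o(1)$ uniformly, and $e=0$ on $A_-$. By (2.1), (4.6) and Lemma 1(b),

$$e\le(1+o(1))(\alpha N+We)\ \text{ on }A_+\setminus B,\qquad e\le C_0(\alpha N+4We)\ \text{ on }B .$$

On $A_+$, the Cauchy–Schwarz inequality gives

$$\overline We=(1+\theta)\langle e1_{A_+}\rangle+(1-\theta)\langle e1_{A_-\cap B}\rangle\le(\sqrt2\,q+o(1))\|e\|.$$

Hence $\|1_{A_+}We\|\le(q+o(1))\|e\|$. With Lemma 1(c), we get $\|e\|\le O(\alpha)+(q+o(1))\|e\|$. The claim follows, since $q<1$.

Now fix $K>0$ and put $h_K=\min(h,K\alpha)$. The set $(Z\cap\{F\ge M\})\setminus B$ has density at least $\rho/2$ for large $n$. On it, (2.1) gives $a\ge M$, so (4.6) gives $Wh_K\le Wh\le We$. On this set, therefore,

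$$(1-\theta)\langle h_K\rangle\le\overline Wh_K\le We+|(W-\overline W)h_K| .$$

The last term has norm at most $C_0d^{-1/2}K\alpha=o(\alpha)$. Taking norms, we find a constant $C_1$, independent of $K$, such that

$$\langle h_K\rangle\le C_1\alpha\quad\text{for large }n.\tag{4.7}$$

By the claim and (G2), $We\le C_2$ a.e. for some constant $C_2$. The set $A_+\cap\{S\le-2K-C_2\}$ has positive limiting density. So it contains a vertex at which $F\ge T$, $z\le M$, $We\le C_2$ and $D\le2$. At this vertex, (4.6) gives $a\le M-K$, and hence

$$T\le F\le M-K\alpha .$$

By (4.5), $h_K=K\alpha$ a.e. on $A_-$. Thus $\langle h_K\rangle\ge(1/2-o(1))K\alpha$, which contradicts (4.7) when $K>2C_1$. □

### 4.2 Study of the error rate

The last step uses expansion to shrink the set of wrong vertices under repeated majority votes. This idea is familiar from majority dynamics [14] and is related to the refinement steps in [9, 13]. Here we apply it to the level sets of a single function.

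**Theorem 3** *In the model of Section 2.1, let $\lambda>\lambda_c$, $J=1-\sqrt{1-\theta^2}$ and $\varepsilon>0$. Then w.h.p., simultaneously for all $1<p\le1+(\log n)^{-2}$,*

$$\mathrm{err}(p)\le\nu\{\sigma F<\theta/2\}\le e^{-(J-\varepsilon)d}.$$

*In particular, if $\liminf Jd/\log n>1$, then w.h.p. every vertex is classified correctly for all these $p$.*

**Proof of Theorem 3** Put $s=\frac12\log\frac{1+\theta}{1-\theta}$, and fix $0<\gamma\le1/(4C_0)$ with $3\gamma s<\varepsilon$. For $B\subset A$, let $\Gamma(B)=\{W1_B\ge\gamma\}$. If $\nu(B)\le\gamma/4$, then $\overline W1_B\le\gamma/2$, so (G2) gives, for large $n$,

$$\nu(\Gamma(B))\le\frac{4C_0^2}{\gamma^2d}\,\nu(B)\le d^{-1/2}\nu(B).\tag{4.8}$$

Let $L=\lfloor2\log n/\log d\rfloor+1$. Then $d^{-L/2}<1/n$ and $L=O(\ell_n)$.

First, we bound $H=\max_A|F|$ and $\omega=\max_A|F-z|$. By (2.2) and (G1), $|a|\le H+O(\ell_n)$ on $A$. Since $\alpha\le2(\log n)^{-2}$, relation (4.2) gives

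$$L\omega=O\big(\alpha\ell_n(H+\ell_n)\big)=o(H+1).$$

By Lemma 2, there is a constant $K$ with $\nu\{|F|>K\}\le\gamma/4$. Put $U_j=\{|F|>K+j\omega\}$. If $u\notin\Gamma(U_j)$, then fewer than half of the neighbours of $u$ are labelled or lie in $U_j$. So $|z(u)|\le K+j\omega$, and $u\notin U_{j+1}$. By (4.8), $U_L$ is empty, that is, $H\le K+L\omega$. It follows that

$$H=O(1),\qquad L\omega\to0 .$$

Second, we count the errors. Put

$$B_j=\{\sigma F<\theta-j\omega\},\qquad B_*=\{\sigma\,W\sigma\le3\gamma\}.$$

The sets $B_j$ decrease with $j$, and $\nu(B_0)\to0$ by the proof of Theorem 2(a). Let $u\notin B_*\cup\Gamma(B_j)$. The number of unlabelled neighbours of $u$ that are in its class and outside $B_j$ is greater than

$$\frac{\deg(u)-N(u)+3\gamma d}{2}-\gamma d>\frac{\deg(u)}2 .$$

So $\sigma(u)z(u)\ge\theta-j\omega$, and $u\notin B_{j+1}$. By (4.8),

$$|B_{j+1}|\le|B_*|+d^{-1/2}|B_j|.$$

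After $L$ steps, $|B_L|<2|B_*|+1$. Since $L\omega\to0$ and cardinalities are integers, we obtain, for large $n$,

$$\nu\{\sigma F<\theta/2\}\le2\nu(B_*).$$

Finally, we estimate the size of $B_*$, which does not depend on $p$. For $u\in A$, the variable $d\,\sigma(u)W\sigma(u)$ is a difference of independent binomial variables with means $(q+o(1))d$ and $(1-q+o(1))d$. Chernoff's inequality gives

$$\mathbb P(u\in B_*)\le\exp\Big(d\big[3\gamma s+q(e^{-s}-1)+(1-q)(e^s-1)+o(1)\big]\Big)=e^{-(J-3\gamma s-o(1))d}.$$

By Markov's inequality, $2\nu(B_*)\le e^{-(J-\varepsilon)d}$ w.h.p. If $\liminf Jd/\log n>1$, this bound is less than $1/n$ for small $\varepsilon$ and large $n$. □

### 4.3 Connection with the $1$-Laplacian

By (G1), the labelled neighbours of every unlabelled vertex form a minority. So at $p=1$ every function that is constant on $A$ and equals $\sigma$ on $\partial A$ solves (1.1). The uniqueness statement of [7, Theorem 1] therefore does not extend to $p=1$. The limit $p\downarrow1$ selects one solution, and above $\lambda_c$ that solution identifies the classes.

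**Proposition** *On each finite connected graph, $f_{1+}=\lim_{p\downarrow1}f_p$ exists and solves (1.1) for $p=1$. In the model of Section 2.1 with $\lambda>\lambda_c$, for each $\varepsilon>0$, thresholding $f_{1+}$ at $\langle f_{1+}\rangle$ gives an error of at most $e^{-(J-\varepsilon)d}$ w.h.p. If $\lambda$ is also regular, then $f_{1+}$ satisfies (4.1).*

**Proof** Each function $p\mapsto f_p(u)$ is bounded and semialgebraic. It is therefore monotone near $1$ and has a limit. The equation passes to the limit by continuity. For each graph, choose $p_n\le1+(\log n)^{-2}$ so close to $1$ that $d\max|f_{p_n}-f_{1+}|\le1/n$. The proofs of Theorems 2(a) and 3 allow $p_n$ to depend on the graph. So (4.1) passes to $f_{1+}$, and the margin $\theta/2$ in Theorem 3 gives the error bound. □

**Remark 2** In the regime of exact recovery, the selected partition is far from a minimum cut between the two sets of labels. It cuts about $(1-\theta)dn/4$ edges, whereas isolating the labelled vertices of one class cuts only about $\lambda n/2$.

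## 5 Conclusion

On the symmetric two-class block model, with centred thresholding and regular $\lambda$, we have proved the monotonicity observed in [7]: lowering $p$ in $(1,2]$ never increases the asymptotic error. The size of the gain depends on $\lambda$. Below $\lambda_c$, a positive fraction of errors remains for every $p\in(1,2]$. Above $\lambda_c$, the limit $p\downarrow1$ attains the minimax exponent of the model with $O(n/d)$ labels.

We have not treated the critical case $\lambda=\lambda_c$ as $p\to1$, and we have proved no positive result for thresholding at zero. Unequal or more numerous classes, and the weighted nearest-neighbour graphs used in [7], also remain to be studied.
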